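# Generic Speciation on Compact Riemannian Manifolds with n + 1 Mixture Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speciation in a diffusion model can be described through the bifurcations of the critical points of the noised density. Marta and Causin proved that almost every mixture of $K$ heat kernels on a compact $n$-manifold has only $A_2$ fold bifurcations, provided that the metric is real-analytic and $K\ge\binom{n+3}{3}+n+1$. We prove the same conclusion for every smooth metric and every $K\ge n+1$, and we show that $K\ge n$ already forces one-dimensional critical kernels. These results hold for a class of kernels containing the heat and von Mises–Fisher kernels. In this class both thresholds are optimal in every dimension, and for the heat kernel alone they are optimal up to one component. We also treat prescribed weights and scales: the empirical distribution of $K\ge3n+1$ independent samples from any density has, almost surely, only fold bifurcations.

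## 1. Introduction

Diffusion models generate data by reversing a noising process [11, 19]. The reverse dynamics is driven by the score, the gradient of the logarithm of the noised density. As the noise is removed, new attractors of the score appear and the trajectories become attached to different classes of data. These events are called *speciations*. They were first explained through symmetry breaking and the pitchfork bifurcation [4, 18].

For data on a Riemannian manifold the natural noising process is Brownian motion [9]. In this setting Marta and Causin [15] showed that the typical bifurcation of a mixture of $K$ heat kernels is a fold. For a real-analytic metric in dimension $n$ and almost every choice of weights, scales and centers, they proved that all critical kernels are one-dimensional if $K\ge\binom{n+2}{2}+n+1$, and that all bifurcations are folds if $K\ge\binom{n+3}{3}+n+1$. For a smooth metric they obtained these conclusions on a nonempty open set of parameters, for sufficiently large $K$.

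Two later papers of the same authors concern Euclidean space. The first expresses the fold conditions through posterior cumulants and obtains one-dimensional kernels under a transversality assumption [6]. The second bounds the dimension of the kernel by $K-1$ for strictly log-concave components [7]. In scale-space theory, Damon [8] had classified the generic bifurcations of solutions of the Euclidean heat equation. There genericity refers to an infinite-dimensional space of solutions, so it does not decide what happens for finite mixtures.

**Original contributions**

The proof in [15] asks the components of the mixture to span the space of 3-jets at every point. This requires at least $\binom{n+3}{3}$ of them. We dispense with spanning, and show that a non-fold bifurcation which persists under changes of the parameters constrains each component separately. Counting these constraints gives the following results.

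- **Smooth metrics and linear thresholds.** For every smooth metric and almost every parameter, all critical kernels are one-dimensional if $K\ge n$, and all bifurcations are folds if $K\ge n+1$ (Theorem 1).

- **Empirical distributions.** For every prescribed choice of weights and scales, zero scales included, almost every choice of $K\ge3n+1$ centers gives only folds (Theorem 2). Empirical distributions lie on the boundary of the parameter space of [15] and are not covered by its genericity statements.

- **Optimality.** Neither threshold of Theorem 1 can be lowered in the class of kernels considered (Proposition 4). For the heat kernel, neither can be lowered by more than one (Proposition 5).

Section 2 introduces the mixtures. Section 3 states the main results, and Section 4 derives the normal form and the stability of the generic event. Section 5 contains the examples that prove optimality, and Section 6 lists what remains open. The main theorems are proved in Appendix A.

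## 2. Noising processes and admissible kernels

**Preliminaries.** Throughout, $(M,g)$ is a compact connected Riemannian manifold without boundary, of dimension $n\ge1$, with $g$ of class $C^\infty$. We fix a real orthonormal basis of eigenfunctions, $-\Delta\phi_k=\lambda_k\phi_k$, with $0=\lambda_0<\lambda_1\le\cdots$. The noised density solves $\partial_tp_t=\frac12\Delta p_t$. Its critical points are the zeros of the score $\nabla\log p_t$.

**Spectral representation.** We call a positive kernel *admissible* if it has the form
$$
Q_\tau(x,y)=\sum_{k\ge0}c_k\,e^{-\lambda_k\tau/2}\phi_k(x)\phi_k(y),\qquad\tau>0, \tag{2.1}
$$
where $(c_k)$ is a bounded sequence of nonzero real numbers and $c_0=1$. By Weyl's law and elliptic estimates, the series converges with all derivatives, locally uniformly for $\operatorname{Re}\tau>0$. Thus $Q$ is smooth, symmetric, analytic in $\tau$, and solves the heat equation in each space variable.

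The heat kernel has $c_k=1$. The noised von Mises–Fisher kernel on $\mathbb S^n$ with concentration $\kappa>0$ is also admissible. Indeed, its multiplier on harmonics of degree $l$ is the ratio of modified Bessel functions $I_{l+(n-1)/2}(\kappa)/I_{(n-1)/2}(\kappa)\in(0,1]$.

**Mixtures.** Given an admissible kernel, we study
$$
p_t(x)=\sum_{i=1}^Kw_i\,Q_{\tau_i+t}(x,y_i), \tag{2.2}
$$
with weights $w$ in the open simplex $\Delta^\circ_{K-1}$, scales $\tau_i\ge0$ and centers $y_i\in M$. Time ranges over $t\ge0$, with $t=0$ excluded if some scale vanishes. "Almost every" refers to products of Lebesgue measure and Riemannian volume.

## 3. Generic speciation with few components

### 3.1. An illustrative example: two points on a circle

Let $P_t$ be the heat kernel of $\mathbb R/2\pi\mathbb Z$. For $0<a<\pi/2$, consider
$$
p_t(x)=\tfrac12P_t(x-a)+\tfrac12P_t(x+a).
$$
The origin is critical at all times. The second derivative there is $P_t''(a)$, which is positive for $t<a^2$ and negative for large $t$. At some time the origin therefore degenerates. Since $p_t$ is even, this event is not a fold.

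The event occurs for an open set of pairs of centers, so moving the centers does not remove it. By Theorem 1 below, a generic change of all the parameters does. Free weights and prescribed weights thus need separate statements.

### 3.2. Degenerate critical points and folds

As in [15], a *bifurcation* is a pair $(x^*,t^*)$ such that $\nabla p_{t^*}(x^*)=0$ and the Hessian $H$ of $p_{t^*}$ at $x^*$ is singular. Speciations are bifurcations with $H$ negative semidefinite. Our results concern bifurcations of every signature.

A bifurcation is a *fold* if $\ker H$ is a line $\mathbb Rv$ and
$$
\partial_v^3p_{t^*}(x^*)\ne0,\qquad\partial_t\partial_vp_t(x^*)\big|_{t=t^*}\ne0. \tag{3.1}
$$
Here $\partial_v$ is the directional derivative in a chart. Since $\nabla p=0$ and $Hv=0$, the conditions do not depend on the chart.

### 3.3. Speciation theory for mixtures

**Theorem 1 (free weights and scales).** *Let $g$ be smooth and $Q$ admissible. For almost every $(w,\tau,y)\in\Delta^\circ_{K-1}\times(0,\infty)^K\times M^K$, the mixture (2.2) has the following properties.*

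*(i) If $K\ge n$, every bifurcation has $\dim\ker H=1$.*

*(ii) If $K\ge n+1$, every bifurcation is a fold.*

**Theorem 2 (prescribed weights and scales).** *Let $g$ be smooth and $Q$ admissible. Fix any $w\in\Delta^\circ_{K-1}$ and any $\tau\in[0,\infty)^K$. For almost every $y\in M^K$, the mixture (2.2) has the following properties.*

*(i) If $K\ge2n+1$, every bifurcation has $\dim\ker H=1$.*

*(ii) If $K\ge3n+1$, every bifurcation is a fold.*

Both theorems are proved in Appendix A.

**Remark 1.** Take the heat kernel, $w_i=1/K$ and $\tau_i=0$ in Theorem 2. If $K\ge3n+1$ points are drawn independently from a law with a density, then almost surely the noised empirical distribution has only folds.

**Remark 2.** On a surface, the fold theorem of [15] requires 13 components and Theorem 1 requires 3. For $n=63$, the largest estimate of the intrinsic dimension of CelebA quoted in [15], the numbers are 45,824 and 64. Theorem 2 then applies from 190 data points on.

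## 4. Normal form and stability of the generic bifurcation

**Corollary 3.** *Under the hypotheses of Theorem 1(ii) or Theorem 2(ii), the following holds for almost every parameter. Near each bifurcation, after a smooth $t$-dependent change of coordinates and a smooth reparametrization of time,*
$$
p_t(x)=c(t)+x_1^3+\varepsilon_1(t-t^*)x_1+\sum_{j=2}^n\varepsilon_jx_j^2,\qquad\varepsilon_j=\pm1. \tag{4.1}
$$
*There are finitely many bifurcations in each compact time interval. Moreover, the parameters having only folds in a given compact time interval form an open dense set.*

*Proof.* Conditions (3.1) say that $p_{t^*}$ has an $A_2$ singularity and that $t$ unfolds it versally up to additive constants. The uniqueness theorem for miniversal unfoldings [1, §8] gives (4.1). This derivation is carried out in [15, Appendix B].

By (4.1), folds are isolated among bifurcations. The bifurcations form a closed set, so compactness gives finiteness.

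A pair $(x,t)$ is a non-fold bifurcation exactly when some unit vector $v$ satisfies
$$
\nabla p=0,\qquad Hv=0,\qquad(\partial_v^3p)(\partial_t\partial_vp)=0.
$$
This includes the case $\dim\ker H\ge2$, because $\partial_t\partial_vp$ is linear in $v$. The conditions are closed and the unit tangent bundle is compact, which proves openness. Density follows from full measure. ∎

**Remark 3.** Replacing $p_t$ by $\log p_t$ divides $H$ and both quantities in (3.1) by $p_{t^*}(x^*)$. A fold therefore satisfies the hypothesis of the perturbation result of [15, Section 4]. By that result, it persists when $\log p_t$ is replaced by $\log p_t+\epsilon\Psi$, with $\Psi$ smooth and $\epsilon$ small, and its time moves by $-\epsilon\,\partial_v\Psi/\partial_t\partial_v\log p+O(\epsilon^2)$. This now applies to every bifurcation of the mixtures in Corollary 3.

## 5. Illustrative cases: optimality on $\mathbb S^n$ and $\mathbb{RP}^n$

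We write the heat kernel of $\mathbb S^n\subset\mathbb R^{n+1}$ as $P_\tau(x\cdot y)$. The function $P_\tau(u)$ is smooth on $(0,\infty)\times[-1,1]$.

### 5.1. An admissible kernel on the sphere

**Proposition 4.** *Let $1\le K\le n$. There are an admissible kernel on $\mathbb S^n$ and a nonempty open set of parameters $(w,\tau,y)$ for which (2.2) has a non-fold bifurcation with $H$ negative semidefinite and $\dim\ker H=n+1-K$.*

Thus the conclusion of Theorem 1(ii) can fail for every $K\le n$, and that of Theorem 1(i) for every $K\le n-1$.

*Proof.* For small $\eta\ge0$, let $Q_\tau(x,y)=f_\tau(x\cdot y)$, where
$$
f_\tau(u)=\frac{1-\eta}{\operatorname{vol}\mathbb S^n}\left[1+\frac13e^{-n\tau/2}u-\frac13e^{-(n+1)\tau}\Big(u^2-\frac1{n+1}\Big)\right]+\eta P_\tau(u).
$$
The bracket is positive. Its three terms are zonal harmonics of degrees $0,1,2$ evolving under the heat flow. Hence $Q$ is admissible for all small $\eta>0$. For $\eta=0$ we have $f_\tau''<0$, and $f_\tau'(u)=0$ is equivalent to
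$$
u=\rho(\tau):=\tfrac12e^{(n+2)\tau/2}.
$$

For linearly independent centers with span $V$, consider the $K$ equations
$$
f'_{\tau_i+t}(x\cdot y_i)=0,\qquad i=1,\dots,K, \tag{5.1}
$$
on the $K$-dimensional manifold of pairs $(x,t)\in(\mathbb S^n\cap V)\times(0,\infty)$. We first construct a nondegenerate solution for $\eta=0$.

Fix $x\in\mathbb S^n$. If $K=1$, put $b=1$ and $y_1=x$. If $K\ge2$, put $b=3/4$ and $y_i=bx+\sqrt{1-b^2}\,e_i$, where the unit vectors $e_i\in x^\perp$ are the vertices of a regular $(K-1)$-simplex centered at the origin. In both cases the $y_i$ are linearly independent and $\sum_iy_i=Kbx$. Choose $t>0$ with $\rho(2t)=b$ and set $\tau_i=t$. Then (5.1) holds.

The linearized equations are $\dot x\cdot y_i=\rho'(2t)\,\dot t$, with $\dot x\in V\cap x^\perp$. Summing over $i$ gives $\dot t=0$, and then $\dot x=0$. By the implicit function theorem, (5.1) has a nearby solution for all small $\eta$ and all nearby $(\tau,y)$. At this solution we still have $f''_{\tau_i+t}(x\cdot y_i)<0$.

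Fix a small $\eta>0$ and take any weights. By (5.1), the solution is a critical point of $p_t$, and
$$
H(v,v)=\sum_iw_i\,f''_{\tau_i+t}(x\cdot y_i)\,(v\cdot y_i)^2.
$$
So $H$ is negative semidefinite with kernel $V^\perp$, of dimension $n+1-K$. For $v\in V^\perp$ we have $\partial_vp_s(x)=0$ at all times $s$. Hence (3.1) fails. ∎

### 5.2. The heat kernel on projective space

**Proposition 5.** *On round $\mathbb{RP}^n$, every mixture of $K\le n-1$ heat kernels has, at every time, a non-fold bifurcation with $\dim\ker H\ge n-K$.*

*Proof.* The heat kernel is $P_\tau(x\cdot y)+P_\tau(-x\cdot y)$. It is even in $x\cdot y$, so its gradient vanishes where $x\cdot y=0$. The points orthogonal to all the centers form a projective subspace of dimension at least $n-K\ge1$, consisting of critical points. Its tangent spaces lie in $\ker H$. These critical points are not isolated, so they are not folds. ∎

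## 6. Conclusion

The genericity of fold speciation requires neither an analytic metric nor enough components to span a jet space. It holds with $n+1$ components, which is the exact threshold for admissible kernels. It also holds for empirical distributions of at least $3n+1$ random points.

Two questions are not settled here: i) whether, for the heat kernel alone, the thresholds $n$ and $n+1$ of Theorem 1 can be lowered by one; ii) what the optimal thresholds are in Theorem 2, where Proposition 5 shows only that linear growth in $n$ is necessary.

## Appendix A. Proofs of the theorems of Section 3

We first show that, outside a null set of parameters, a non-fold bifurcation extends to a formal power series in the parameters. We then prove, by counting ranks, that such a series can exist only for small $K$.

### A.1. Analytic preliminaries

The first lemma is a local version of the ampleness lemma of [15, Appendix B], where the center ranges over all of $M$. Combining analyticity in time with elliptic unique continuation is a classical method [14].

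**Lemma 1.** *Let $\ell f=\sum_\alpha a_\alpha\partial^\alpha f(x^0)$ be a nonzero finite combination of derivatives at a point, and let $h(\tau,y)=\ell\,Q_\tau(\cdot,y)$. At every $(\tau^0,y^0)\in(0,\infty)\times M$, some derivative $\partial_y^\beta h$ with $|\beta|\ge1$ is nonzero.*

*Proof.* Grouping equal eigenvalues, write
$$
h=\sum_\lambda e^{-\lambda\tau/2}\psi_\lambda(y),\qquad\psi_\lambda=\sum_{\lambda_k=\lambda}c_k\,\ell(\phi_k)\,\phi_k.
$$
Suppose that the claim fails at $(\tau^0,y^0)$, and let $|\beta|\ge1$. Each derivative $\partial_\tau^m\partial_y^\beta h=\partial_y^\beta(\Delta/2)^mh$ is a combination of $y$-derivatives of positive order, so it vanishes at that point. By analyticity, $\partial_y^\beta h(\tau,y^0)=0$ for all $\tau>0$. Letting $\tau\to\infty$ and taking the eigenvalues in increasing order gives $\partial^\beta\psi_\lambda(y^0)=0$ for every $\lambda$.

For $\lambda>0$ we also have $\psi_\lambda(y^0)=-\lambda^{-1}\Delta\psi_\lambda(y^0)=0$. By Aronszajn's theorem [2], an eigenfunction on a connected manifold that vanishes to infinite order at a point is zero. Hence $\ell(\phi_k)=0$ for all $k\ge1$.

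Eigenfunction expansions of smooth functions converge in $C^\infty$, so $\ell f=C\int_Mf$ for some constant $C$. Testing on a nonnegative bump supported away from $x^0$ gives $C=0$, a contradiction. ∎

The next lemma replaces the subanalytic geometry used in [15]. Its induction is modelled on the proof of Sard's theorem [16]. A smooth function is evaluated on formal power series by substituting them into its Taylor series at their constant terms. This respects products, composition and the chain rule.

**Lemma 2.** *Let $\Omega\subset\mathbb R^a\times\mathbb R^b$ be open and let $\Phi:\Omega\to\mathbb R^m$ be smooth. There is a null set $Z\subset\mathbb R^b$ with the following property. If $\Phi(s^0,\theta^0)=0$ and $\theta^0\notin Z$, then there is $s\in\mathbb R[[\vartheta_1,\dots,\vartheta_b]]^a$, with constant term $s^0$, such that $\Phi(s,\theta^0+\vartheta)=0$.*

*Proof.* We use induction on $a$. If all derivatives of $\Phi$ vanish at $(s^0,\theta^0)$, take $s=s^0$. Every other zero lies on one of the countably many hypersurfaces
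$$
\Sigma_\psi=\{\psi=0,\ d\psi\ne0\},
$$
where $\psi$ is a partial derivative, of order at least zero, of a component of $\Phi$. If $a=0$, let $Z$ be their union.

If $a\ge1$, put in $Z$ the critical values of all the projections $\Sigma_\psi\to\mathbb R^b$. They form a null set by Sard's theorem. At a regular point of such a projection we have $\partial_s\psi\ne0$. The regular points are therefore covered by countably many graphs, each expressing one coordinate of $s$ as a smooth function of $\theta$ and the other $a-1$ coordinates. Apply the inductive hypothesis to the restriction of $\Phi$ to each graph, and add the resulting null sets to $Z$. A formal solution on a graph gives a formal solution of $\Phi=0$ by composition. ∎

### A.2. Reduction to formal solutions

The free parameter is $\theta=(w,\tau,y)$ in Theorem 1 and $\theta=y$ in Theorem 2. In Theorem 1 we let $w$ range over $(0,\infty)^K$, as in [15]. The conclusions are invariant under scaling of $w$, so Fubini's theorem transfers them to the simplex.

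Choose charts for $x,y_1,\dots,y_K$. Write $G,H,T$ for the arrays of first, second and third $x$-derivatives of $p$. We consider three systems, on the open set where all $\tau_i+t>0$.

- **(S1)** $G=0$, $\ Hv=0$, $\ \partial_v\partial_tp=0$.
- **(S2)** System (S1) together with $Hv'=0$, where $v'$ is linearly independent of $v$.
- **(S3)** $G=0$, $\ Hv=0$, $\ T(v,v,\cdot)+H\xi=0$, $\ (\partial_v^2+\partial_\xi)\partial_tp=0$, where $\operatorname{rank}H\ge n-1$.

The unknowns are $x,t,v$ and, where present, $v',\xi\in\mathbb R^n$. One coordinate of $v$ is normalized to one, and after relabelling we assume $v_1=1$.

A bifurcation with $\dim\ker H\ge2$ gives a solution of (S2), hence of (S1). A non-fold bifurcation with $\ker H=\mathbb Rv$ either solves (S1) or satisfies $T(v,v,v)=0$ and $\partial_v\partial_tp\ne0$. In the latter case $T(v,v,\cdot)$ lies in the range of $H$, so the third equation of (S3) has a solution $\xi$. Adding a suitable multiple of $v$ to $\xi$ gives the fourth equation.

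Apply Lemma 2 to these systems, for finitely many choices of charts and normalizations. Outside a null set of parameters, each solution extends to a solution over $R=\mathbb R[[\vartheta]]$, with $\theta=\theta^0+\vartheta$. We call this a *formal solution*. The independence and rank conditions remain true over the fraction field $\mathbb F$ of $R$, because a minor with nonzero constant term is nonzero.

Theorems 1 and 2 therefore follow from the next statement.

**Proposition 6.** *The existence of a formal solution implies the following bounds.*

| System | $\theta=(w,\tau,y)$ | $\theta=y$ |
|---|---|---|
| (S1) | $K\le n$ | $K\le2n$ |
| (S2) | $K\le n-1$ | $K\le2n$ |
| (S3) | $K\le n$ | $K\le3n$ |

We fix a formal solution for the rest of the appendix.

### A.3. Ranks

We measure dimension by derivations, as is customary in differential algebra [3]. Let $\mathcal D$ be the $\mathbb F$-span of the derivations $\partial/\partial\vartheta_j$ of $\mathbb F$. We say that $D\in\mathcal D$ *kills* a tuple $b$ if $Db=0$. For finite tuples $a,b$ of elements of $\mathbb F$, set
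$$
\operatorname{rk}(a)=\dim_{\mathbb F}\{Da:D\in\mathcal D\},\qquad
\operatorname{rk}(a\mid b)=\dim_{\mathbb F}\{Da:D\in\mathcal D,\ Db=0\}.
$$
Rank–nullity gives $\operatorname{rk}(a,b)=\operatorname{rk}(b)+\operatorname{rk}(a\mid b)$, and the same identity holds conditionally on a further tuple. Enlarging $b$ cannot increase $\operatorname{rk}(a\mid b)$.

We shall sometimes adjoin new indeterminates $\zeta$, replacing $R$ by $\mathbb R[[\vartheta,\zeta]]$ and enlarging $\mathbb F$ and $\mathcal D$ accordingly. This changes neither the ranks of old tuples nor the dimensions of solution spaces of old linear systems. The derivations $\partial/\partial\zeta_j$ kill all old elements.

Put $z_i=(\tau_i+t,y_i)\in R^{n+1}$, and regard $Q$ as a function of $x$ and $z=(\tau,y)$. For $J\subset\{1,\dots,K\}$, write $z_J=(z_j)_{j\in J}$. Inside a rank, $z$ stands for the full tuple $(z_1,\dots,z_K)$. If $\theta=(w,\tau,y)$, then $(w,z,t)$ determines $\theta$ and $(z,t)$ determines $(\tau,y)$. In that case
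$$
\operatorname{rk}(w,z)\ge K(n+2)-1,\qquad\operatorname{rk}(z)\ge K(n+1)-1. \tag{A.1}
$$

We abbreviate $(\partial_x^\alpha\partial_z^\beta Q)(x,z_i)\in R$ to $\partial_x^\alpha\partial_z^\beta q_i$, and $\nabla$ denotes the array of first $x$-derivatives. An operator $\ell=\sum a_\alpha\partial_x^\alpha$ with coefficients in $\mathbb F$ acts on these symbols by linearity. We call $\ell$ *singular at $i$* if
$$
\ell q_i=0\qquad\text{and}\qquad\ell\,\partial_zq_i=0.
$$

### A.4. A persistent degeneracy constrains each component

The next lemma uses the idea behind Terracini's lemma on secant varieties [20]: a functional that annihilates all variations of a sum annihilates the variations of each summand.

**Lemma 3.** *Put $\ell=\partial_v$ for (S1) and (S2), and $\ell=\partial_v^2+\partial_\xi$ for (S3). Then $\ell\,\partial_yq_i=0$ for all $i$. If $\theta=(w,\tau,y)$, then $\ell$ is singular at every $i$.*

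*Proof.* Let $D=\partial/\partial\vartheta_j$. In the first case, differentiating $G\cdot v=0$ gives
$$
H(v,Dx)+G\cdot Dv+(\ell\,\partial_tp)\,Dt+\ell\,\partial_{\theta_j}p=0.
$$
In the second case, differentiating $H(v,v)+G\cdot\xi=0$ gives
$$
\big[T(v,v,Dx)+H(\xi,Dx)\big]+2H(v,Dv)+G\cdot D\xi+(\ell\,\partial_tp)\,Dt+\ell\,\partial_{\theta_j}p=0.
$$
By the equations of the system, both identities reduce to $\ell\,\partial_{\theta_j}p=0$. Finally, $\partial_{w_i}p=q_i$ and $\partial_{(\tau_i,y_i)}p=w_i\,\partial_zq_i$, with $w_i\ne0$. ∎

Part (b) of the next lemma adapts the standard proof that singular sets of solutions of elliptic equations have codimension two [5, 10]; see [17] for parabolic equations. It is essential that the scale is among the variables, because a single time slice can have a singular set of codimension one [13].

**Lemma 4.** *Let $\ell\ne0$. Let $\gamma$ be a tuple such that every derivation killing $\gamma$ kills $x$ and the coefficients of $\ell$. Put $W=\{Dz_i:D\gamma=0\}\subset\mathbb F^{n+1}$.*

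*(a) If $\ell q_i=0$ or $\ell\,\partial_yq_i=0$, then $W$ does not contain $\{0\}\times\mathbb F^n$.*

*(b) If $\ell$ is singular at $i$, then $\operatorname{rk}(z_i\mid\gamma)\le n-1$.*

*Proof.* Put $h^\beta=\ell\,\partial_z^\beta q_i$. Index the coordinates of $z$ by $0,\dots,n$, with $0$ for the scale. By the chain rule,
$$
h^\beta=0\quad\Longrightarrow\quad\sum_{j=0}^n\omega_j\,h^{\beta+e_j}=0\quad\text{for all }\omega\in W. \tag{A.2}
$$

Consider the matrix with entries $\partial_x^\alpha\partial_y^\beta q_i$. Its columns are indexed by the finitely many $\alpha$ occurring in $\ell$, and its rows by the spatial multi-indices with $|\beta|\ge1$. By Lemma 1, the matrix of constant terms has independent columns. Some maximal minor thus has nonzero constant term, and the columns are independent over $\mathbb F$. Consequently
$$
h^\beta\ne0\quad\text{for some purely spatial }\beta\text{ with }|\beta|\ge1. \tag{A.3}
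$$

(a) If $W$ contained $\{0\}\times\mathbb F^n$, induction using (A.2) would give $h^\beta=0$ for all spatial $\beta$ with $|\beta|\ge1$. This contradicts (A.3).

(b) By (a), $\dim W\le n$. Suppose that equality holds. Then $W=\ker L$ for some $L=(L_0,\dots,L_n)$, and (a) gives $(L_1,\dots,L_n)\ne0$.

Let $m$ be the least order of a nonzero $h^\beta$. It is finite by (A.3), and $m\ge2$ because $\ell$ is singular. By (A.2), the symmetric $m$-linear form with entries $h^\beta$, $|\beta|=m$, vanishes whenever one argument lies in $W$. Hence $h^\beta=\kappa L^\beta$ for $|\beta|=m$, with $\kappa\ne0$.

Choose $\beta$ with $|\beta|=m-2$ and $L^\beta\ne0$. Apply $\ell\,\partial_z^\beta$ to the equation $2\partial_\tau Q=\Delta_yQ$. All terms of order less than $m$ vanish, which leaves
$$
\kappa L^\beta\sum_{j,k=1}^ng^{jk}(y_i)L_jL_k=0.
$$
We show that the sum is nonzero. Clear denominators, and let $(\bar L_1,\dots,\bar L_n)$ be the lowest nonzero homogeneous part of the vector $(L_1,\dots,L_n)$. The lowest part of the sum is $\sum g^{jk}(y_i^0)\bar L_j\bar L_k$. This is a nonzero real polynomial, since $g$ is positive definite. The contradiction proves (b). ∎

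**Lemma 5.** *Let $J\subset\{1,\dots,K\}$, and let $E\subset\mathbb F^n$ be a nonzero subspace such that $\partial_u$ is singular at $j$ for all $u\in E$ and $j\in J$. Then*
$$
\operatorname{rk}(x,z_J)+\dim E\le2n+|J|(n-1).
$$

*Proof.* Let $d=\dim E$. Choose a basis $u^1,\dots,u^d$ of $E$ such that some coordinate equals one in $u^1$ and zero in the other vectors. Adjoin indeterminates and put $u=u^1+\sum_{j\ge2}\zeta_ju^j$. Then $\operatorname{rk}(u\mid x,z_J)\ge d-1$ and $\operatorname{rk}(x,u)\le2n-1$. By linearity, $\partial_u$ is singular at every $j\in J$. Lemma 4(b), with $\gamma=(x,u)$, gives
$$
\operatorname{rk}(x,z_J)+d-1\le\operatorname{rk}(x,u,z_J)\le2n-1+|J|(n-1).\qquad∎
$$

### A.5. Prescribed weights and scales

Let $\theta=y$. Put $\gamma=(x,t,v)$ for (S1) and (S2), and $\gamma=(x,t,v,\xi)$ for (S3). Since $v_1=1$, the rank of $\gamma$ is at most $2n$ and $3n$, respectively.

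A derivation killing $\gamma$ kills the first coordinate $\tau_i+t$ of $z_i$. Lemmas 3 and 4(a) therefore give $\operatorname{rk}(y_i\mid\gamma)\le n-1$. Hence
$$
Kn=\operatorname{rk}(y)\le\operatorname{rk}(\gamma)+K(n-1),
$$
that is, $K\le\operatorname{rk}(\gamma)$. This proves the last column of Proposition 6.

From now on, $\theta=(w,\tau,y)$.

### A.6. Time transversality and corank one

**The bound for (S1).** By Lemma 3, we may apply Lemma 5 with $E=\mathbb Fv$ and $J=\{1,\dots,K\}$. Together with (A.1), this gives $K(n+1)\le2n+K(n-1)$, so $K\le n$.

**The bound for (S2).** Suppose that $K\ge n$. By (A.1) and Lemmas 3 and 4(b),
$$
\begin{aligned}
K(n+2)-1&\le\operatorname{rk}(x,v)+\sum_i\operatorname{rk}(z_i\mid x,v)+\operatorname{rk}(w\mid x,v,z)\\
&\le(2n-1)+K(n-1)+K.
\end{aligned}
$$
Thus $K=n$ and each rank attains its upper bound. In particular,
$$
\operatorname{rk}(x,v,z_i)=3n-2,\qquad\operatorname{rk}(w\mid x,v,z)=K. \tag{A.4}
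$$

Fix $i$, and let $H_i$ be the $x$-Hessian of $q_i$. By (A.4), some derivation kills $x,v,z$ and sends $w$ to the $i$-th basis vector. Apply it to $G=0$, to $Hv=0$, and to $H(u,u)=0$ for $u\in\ker H$. We obtain
$$
\nabla q_i=0,\qquad H_iv=0,\qquad H_i(u,u)=0\quad\text{for all }u\in\ker H. \tag{A.5}
$$

Let
$$
E_i=\{u\in\mathbb F^n:H_iu=0,\ \partial_u\partial_zq_i=0\}.
$$
Then $v\in E_i$, and $\partial_u$ is singular at $i$ for every $u\in E_i$. If $D$ kills $(x,z_i)$, then $Dv\in E_i$ and $(Dv)_1=0$. Hence $\operatorname{rk}(v\mid x,z_i)\le\dim E_i-1$. Lemma 4(a), with $\ell=\partial_{x_1}$ and $\gamma=x$, gives $\operatorname{rk}(x,z_i)\le2n$. By (A.4),
$$
\dim E_i\ge3n-1-\operatorname{rk}(x,z_i)\ge n-1. \tag{A.6}
$$

We claim that $\ker H\subset E_i$. If $H_i\ne0$, then (A.6) shows that $H_i$ has rank one and kernel $E_i$. A symmetric form of rank one vanishes on $(u,u)$ only when $u$ is in its kernel, so the claim follows from (A.5).

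If $H_i=0$, we show that $E_i=\mathbb F^n$. Otherwise the matrix $\partial_z\nabla q_i$ is nonzero, and (A.6) gives $\operatorname{rk}(x,z_i)=2n$. Differentiating $\nabla q_i=0$ gives $(\partial_z\nabla q_i)Dz_i=0$ for every $D$. Thus $\operatorname{rk}(z_i)\le n$, and so $\operatorname{rk}(x\mid z_i)=n$. There are then derivations that kill $z_i$ and send $x$ to each basis vector. Applying them repeatedly to $\nabla q_i=0$ gives $\partial_x^\alpha q_i=0$ for all $|\alpha|\ge1$. Take constant terms and use the symmetry of $Q$. The result contradicts Lemma 1 for the functional of evaluation at $y_i^0$. This proves the claim.

Lemma 5 now applies with $E=\ker H$ and $J=\{1,\dots,K\}$. Since $\dim\ker H\ge2$, it gives, with (A.1),
$$
K(n+1)+1\le2n+K(n-1).
$$
This contradicts $K\ge n$. Hence (S2) implies $K\le n-1$.

### A.7. The generic bifurcation is $A_2$

It remains to prove that (S3) implies $K\le n$. A direct count as in A.6 would give only $K\le3n/2$. To improve it, we vary the weights so as to delete groups of components while keeping the singularity. We then show that each deletion enlarges the kernel of the Hessian.

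Put $\gamma=(x,v,\xi)$ and $\ell=\partial_v^2+\partial_\xi$.

*Step 1: grouping the components.* For $\nu\in\mathbb F^K$, let $G_\nu,H_\nu,T_\nu$ be the arrays of $x$-derivatives of $\sum_i\nu_iq_i$. Let $N\subset\mathbb F^K$ be the space of solutions $\nu$ of the linear system
$$
G_\nu=0,\qquad H_\nu v=0,\qquad T_\nu(v,v,\cdot)+H_\nu\xi=0, \tag{A.7}
$$
and let $r=\dim N$. We have $w\in N$. A derivation killing $(\gamma,z)$ kills the coefficients of (A.7), so it sends $w$ into $N$. Therefore
$$
\operatorname{rk}(w\mid\gamma,z)\le r. \tag{A.8}
$$

Choose a basis $b^1,\dots,b^r$ of $N$. Adjoin indeterminates and put $\nu=\sum_s\zeta_sb^s$. Partition $\{1,\dots,K\}$ into classes according to the value of $\nu_i/w_i$. For a class $I$ with common value $\mu_I$, put
$$
\nu^I=\nu-\mu_Iw,\qquad E_I=\ker H_{\nu^I},\qquad d_I=\dim E_I.
$$
The vector $\nu^I$ solves (A.7), and $\nu^I_i=0$ exactly when $i\in I$.

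Both $H_\nu$ and $H_w=H$ descend to $\mathbb F^n/\mathbb Fv$, where $H$ is nondegenerate. On this quotient, $E_I/\mathbb Fv$ is the kernel of $H^{-1}H_\nu-\mu_I$. The values $\mu_I$ are distinct, so these kernels are independent. Hence
$$
\sum_I(d_I-1)\le n-1. \tag{A.9}
$$

*Step 2: a lower bound after deleting one class.* Fix a class $I$. Let $k=|I|$, and let $J$ be its complement, which may be empty. The parameters of the remaining signed mixture are
$$
\sigma=\big(z_J,(\nu^I_j)_{j\in J}\big).
$$
Put $\delta=|J|(n+2)-\operatorname{rk}(\sigma)\ge0$.

By Lemmas 3 and 4(b), $\operatorname{rk}(z_i\mid\gamma)\le n-1$ for each $i$. Together with (A.1) and (A.8), this gives
$$
K(n+2)-1\le\operatorname{rk}(\gamma,z_J)+k(n-1)+r.
$$
Fix $i\in I$. The vectors $\partial\nu^I/\partial\zeta_s=b^s-(b^s_i/w_i)w$ span $N$ together with $w$. Hence $\operatorname{rk}(\nu^I\mid\gamma,z_J)\ge r-1$. Combining the last two estimates,
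$$
\operatorname{rk}(\gamma,\sigma)\ge K(n+2)-2-k(n-1)=|J|(n+2)+3k-2.
$$
Subtracting $\operatorname{rk}(\sigma)$ yields
$$
\operatorname{rk}(\gamma\mid\sigma)\ge3k-2+\delta. \tag{A.10}
$$

*Step 3: an upper bound.* Write $\operatorname{rk}(\gamma\mid\sigma)=r_1+r_2+r_3$, where
$$
r_1=\operatorname{rk}(x\mid\sigma),\qquad r_2=\operatorname{rk}(v\mid x,\sigma),\qquad r_3=\operatorname{rk}(\xi\mid x,v,\sigma).
$$
The system (A.7) for $\nu^I$ involves only the components in $J$. Differentiate it by a derivation $D$ killing $\sigma$.

- The first equation gives $Dx\in E_I$.
- If also $Dx=0$, the second gives $Dv\in E_I$. Moreover $(Dv)_1=0$, whereas $v\in E_I$ has $v_1=1$.
- If also $Dv=0$, the third gives $D\xi\in E_I$.

Thus
$$
r_1\le d_I,\qquad r_2\le d_I-1,\qquad r_3\le d_I. \tag{A.11}
$$
With (A.10), this gives $3d_I-1\ge3k-2$. Hence $d_I\ge|I|$ for every class.

If $d_I\ge|I|+1$ for every class, then (A.9) gives $K\le n-1$, and we are done.

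*Step 4: the case of equality.* Suppose that $d_I=k$ for some class $I$. By (A.10) and (A.11),
$$
\delta\in\{0,1\},\qquad r_1\ge k-1+\delta,
$$
and $r_3=k$ if $\delta=1$. We claim that $\partial_u$ is singular at every $j\in J$, for every $u\in E_I$.

Suppose first that $\delta=0$. Differentiate $G_{\nu^I}=0$ and pair the result with $u$. The Hessian term vanishes, leaving
$$
\sum_{j\in J}\Big[(D\nu^I_j)\,\partial_uq_j+\nu^I_j\,(\partial_u\partial_zq_j)\cdot Dz_j\Big]=0.
$$
Since $\delta=0$, the vector $D\sigma$ is arbitrary. Since also $\nu^I_j\ne0$ for $j\in J$, the claim follows.

Suppose next that $\delta=1$. Then $r_3=\dim E_I$, so some derivation kills $x,v,\sigma$ and sends $\xi$ to $u$. Applying it to $\ell q_j=0$ and $\ell\,\partial_zq_j=0$ gives $\partial_uq_j=0$ and $\partial_u\partial_zq_j=0$ for $j\in J$. This proves the claim.

In both cases,
$$
\operatorname{rk}(x,z_J)\ge\operatorname{rk}(x,\sigma)-|J|=|J|(n+1)-\delta+r_1\ge|J|(n+1)+k-1.
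$$
Lemma 5, applied to $E_I$, now gives
$$
|J|(n+1)+2k-1\le2n+|J|(n-1).
$$
Since $|J|+k=K$, this reads $2K\le2n+1$. Hence $K\le n$.

This completes the proof of Proposition 6, and with it the proofs of Theorems 1 and 2. ∎
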